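\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ei}{\epsilon_{\mathrm{i}}^*}
\newcommand{\ed}{\epsilon_{\mathrm{d}}^*}
\newcommand{\emi}{\epsilon_{\mathrm{m}}^*}
\newcommand{\Di}{D_{\mathrm{i}}^*}
\newcommand{\Dd}{D_{\mathrm{d}}^*}
\newcommand{\te}{\widetilde{\epsilon}_X}

\begin{document}
\title{On the Exact Gap Between Identifiability and Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A database with a known prior of full support is to be released with expected Hamming distortion at most $D$. Let $\ei(D)$ and $\ed(D)$ be the best achievable levels of identifiability and of differential privacy. Wang, Ying and Zhang showed that, in a certain range of $D$, these levels differ by at most a prior-dependent constant $\epsilon_X$. We prove that the difference is zero throughout the interior of that range, however the rows are correlated, and that for every nonuniform prior it is positive everywhere beyond the range. There it can reach $\epsilon_X-\ln(1+1/D)$. We give a necessary and sufficient condition on the prior for randomized response to be optimal, and the best possible lower bound on $\ed(D)$ in terms of $\epsilon_X$. The equality of the two tradeoffs extends to every monotone function of the set of altered rows. For independent rows we determine both tradeoffs at all distortions, and show that the best mutual-information privacy level is the integral of $\ed$ from $D$ onward.
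\end{abstract}

\section{Introduction}
A curator who publishes a randomized copy of a database has to decide what the randomization should guarantee. Identifiability asks that neighboring databases remain almost equally probable once the output has been seen. Differential privacy asks that they produce almost the same output distribution. Mutual-information privacy limits the average information that the output carries. The first notion involves the prior and the second does not, so one expects their costs in accuracy to separate as soon as the prior is nonuniform. This paper determines when they actually do.

We work in the setting of Wang, Ying and Zhang \cite{WYZ}:
\begin{itemize}
\item The database $X$ has $n$ rows with values in a set $\cD$ of size $m$. Its prior $p_X$ may correlate the rows arbitrarily. A mechanism sees all of $X$ and releases $Y\in\cD^n$.
\item The distortion is the expected number of rows in which $Y$ differs from $X$. Under a distortion budget $D$, the best levels of the three notions are $\ei(D)$, $\ed(D)$ and $\emi(D)$.
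\end{itemize}
Let $h^{-1}(D)=\ln(n/D-1)+\ln(m-1)$, and let $\epsilon_X$ be the largest log-ratio between the prior probabilities of two neighbors. The main theorem of \cite{WYZ} states that $\ei(D)\ge\max\{h^{-1}(D),\epsilon_X\}$, that $\ei(D)=h^{-1}(D)$ up to a prior-dependent distortion $h(\te)$, and that
\begin{equation}\label{eq:old}
\max\{h^{-1}(D)-\epsilon_X,0\}\le\ed(D)\le\max\{h^{-1}(D),0\}.
\end{equation}
Thus $0\le\ei(D)-\ed(D)\le\epsilon_X$ for $D\le h(\te)$. Our main results are as follows.

\begin{itemize}
\item[(i)] \emph{The gap is zero.} For every prior of full support,
\[
\ed(D)=\ei(D)=h^{-1}(D)\qquad\text{for }0<D<h(\te).
\]
Unless the prior is uniform, $\ed(D)<\ei(D)$ for all $D>h(\te)$. We also settle the endpoint, and characterize exactly when the upper bound in \eqref{eq:old} is attained (Theorem~\ref{thm:main}). In the same range, the two notions have the same optimal cost for every monotone function of the set of altered rows (Theorem~\ref{thm:monotone}).

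\item[(ii)] \emph{Sharp results at larger distortions.} We determine both tradeoffs for independent rows. For any exchangeable prior we determine the optimal distortion under differential privacy to within $O(\sqrt{mn\ln n})$ (Theorem~\ref{thm:curves}). We replace the lower bound in \eqref{eq:old} by the exact minimum of $\ed(D)$ over priors with a given $\epsilon_X$. We also exhibit a prior with $\ei(D)-\ed(D)\ge\epsilon_X-\ln(1+1/D)$, so the constant $\epsilon_X$ is sharp outside the range for which it was stated (Theorem~\ref{thm:sharp}).

\item[(iii)] \emph{An identity with mutual information.} For independent rows and all $D$,
\[
\emi(D)=\int_D^n\ed(s)\,ds.
\]
For an arbitrary prior and $D<h(\te)$, both $\ed$ and $\ei$ equal the negative of the slope of $\emi$ (Theorem~\ref{thm:mi}).
\end{itemize}

\subsection{Related Work}
Differential privacy was introduced by Dwork et al.\ \cite{DMNS}. The upper bound in \eqref{eq:old} comes from randomized response \cite{Warner}, which is an instance of the exponential mechanism \cite{MT}. Ald\`a and Simon \cite{AS} used linear programming to prove average-case optimality of the exponential mechanism on sufficiently regular graphs. For a general prior, Zhong and Bu \cite{ZB} proved $\ed(D)\ge\ln\bigl((m-1)(\kappa n-D)/D\bigr)$ for $D<\kappa n$, where $\kappa=m^n\min_xp_X(x)$. Like $h^{-1}(D)-\epsilon_X$, this bound is strictly below $h^{-1}(D)$ for every nonuniform prior.

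Differential privacy for a single row is well understood. Kalantari, Sankar and Sarwate \cite{KSS} showed that optimal mechanisms suppress rare symbols, and Ghazi et al.\ \cite{GGKMZ} showed that randomized response on the $k$ likeliest symbols is optimal for a suitable $k$. Zhong and Bu \cite{ZB} also give closed forms for identically distributed independent rows. We claim no novelty for these formulas. We rederive the one-row formula through a decomposition of the prior that we need for other purposes.

The priors that arise in the range $D\le h(\te)$ are the \emph{regular} priors of ElSalamouny, Chatzikokolakis and Palamidessi \cite{ECP}. Their optimality theorem concerns the probability that the entire output is correct, which is one of the losses covered by the differential privacy half of Theorem~\ref{thm:monotone}(a). For independent rows, Steinke, Nasr and Jagielski \cite{SNJ} and Swanberg et al.\ \cite{SAHBS} bound the number of correctly guessed rows by a sum of Bernoulli variables. The bound in \cite{SAHBS} is shown to be tight for priors close to uniform. Theorem~\ref{thm:monotone}(b) treats only exact recovery of rows, averaged over the output, but is tight for every product prior.

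Several of our tools come from rate--distortion theory. The one-row decomposition is Erokhin's test channel \cite{Erokhin}, and Section~\ref{sec:mi} uses the classical dual bound \cite{Berger}. The number $h(\te)$ is the critical distortion up to which the Shannon lower bound is tight. It was studied by Gray \cite{Gray} for Markov chains and by Hajek and Berger \cite{HB} for Markov random fields. Mir \cite{Mir} observed that a rate--distortion optimal channel is differentially private at some level, and \cite{WYZ} showed that for $D\le h(\te)$ one mechanism optimizes both identifiability and mutual information.

\section{Model}
Let $|\cD|=m\ge2$ and $[n]=\{1,\dots,n\}$. For $x\in\cD^n$, we write $x_{-j}$ for $x$ with row $j$ deleted and $x^{j\to v}$ for $x$ with row $j$ replaced by $v$. Two databases are \emph{neighbors}, written $x\sim x'$, when exactly one of their rows differs. Logarithms are natural and $a^+=\max\{a,0\}$.

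We assume throughout that the probability mass function (pmf) $p_X$ has full support and is not uniform. For the uniform prior, \cite{WYZ} already gives $\ei=\ed$. We write $p_j$ for the pmf of $X_j$ and $p_j(\cdot\mid x_{-j})$ for its conditional pmf given the other rows.

\begin{definition}[Mechanism]
A \emph{mechanism} is a conditional pmf $Q(y\mid x)$ with $x,y\in\cD^n$. It induces the joint pmf $P(x,y)=p_X(x)Q(y\mid x)$ of $(X,Y)$.
\end{definition}

\subsection{Notions of Privacy}
\begin{definition}[Identifiability \cite{WYZ}]
A mechanism is \emph{$\epsilon$-identifiable} if $P(x,y)\le e^\epsilon P(x',y)$ for all $x\sim x'$ and all $y$. Equivalently, every posterior $p_{X\mid Y}(\cdot\mid y)$ obeys this ratio bound.
\end{definition}

\begin{definition}[Differential Privacy \cite{DMNS}]
A mechanism is \emph{$\epsilon$-differentially private} ($\epsilon$-DP) if $Q(y\mid x)\le e^\epsilon Q(y\mid x')$ for all $x\sim x'$ and all $y$.
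\end{definition}

\begin{definition}[Mutual-Information Privacy]
A mechanism is \emph{$\epsilon$-mutual-information private} if $I(X;Y)\le\epsilon$.
\end{definition}

\subsection{Distortion}
Let $\Delta(x,y)=\{j:x_j\ne y_j\}$ be the set of altered rows and let $d(x,y)=|\Delta(x,y)|$. The \emph{distortion} of a mechanism is $\E[d(X,Y)]$. More generally, a \emph{monotone loss} is a function $\ell\colon2^{[n]}\to\mathbb{R}$ with $\ell(A)\le\ell(B)$ whenever $A\subseteq B$, and its cost is $\E[\ell(\Delta(X,Y))]$. Examples are weighted Hamming distances and the indicator that more than $k$ rows are altered.

\subsection{Privacy--Distortion Function}
For $0<D<n$, let $\ei(D)$, $\ed(D)$ and $\emi(D)$ be the least $\epsilon\ge0$ for which some mechanism of distortion at most $D$ satisfies the respective definition. Let $\Di(\epsilon)$ and $\Dd(\epsilon)$ be the least distortion of an $\epsilon$-identifiable and of an $\epsilon$-DP mechanism, with value $+\infty$ if there is none. The mechanisms form a compact set and the constraints are closed, so all finite minima are attained. The least distortion of a mechanism that ignores its input is
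\[
D_0=\sum_{j=1}^n\Bigl(1-\max_vp_j(v)\Bigr)\le\frac{n(m-1)}{m}.
\]

\section{Identifiability versus Differential Privacy}
We first fix notation and collect the elementary facts that we take from \cite{WYZ}. For $\epsilon\ge0$, put
\[
\theta=\frac1{e^\epsilon+m-1},\qquad h(\epsilon)=n(m-1)\theta,\qquad K_\epsilon(x,y)=(e^\epsilon\theta)^ne^{-\epsilon d(x,y)}.
\]
The matrix $K_\epsilon$ is symmetric and stochastic. Call $p_X$ \emph{$\epsilon$-regular} if
\begin{equation}\label{eq:regular}
p_X(x)=\sum_{z}K_\epsilon(x,z)q(z)\quad\text{for some pmf $q$ on $\cD^n$}.
\end{equation}
Let $\te$ be the least such $\epsilon$, and let $\epsilon_X=\max_{x\sim x'}\ln\bigl(p_X(x)/p_X(x')\bigr)$. Both are positive because $p_X$ is not uniform.

Randomized response is the mechanism $\mathcal{E}_d$ with $Q(y\mid x)=K_\epsilon(x,y)$, and it is $\epsilon$-DP. When \eqref{eq:regular} holds, the mechanism $\mathcal{E}_i$ with $P(x,y)=K_\epsilon(x,y)q(y)$ is $\epsilon$-identifiable. Under either mechanism the rows are altered independently with probability $(m-1)\theta$, so the distortion is $h(\epsilon)$. Moreover,
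\begin{equation}\label{eq:basic}
\ed(D)\le h^{-1}(D)^+,\qquad \epsilon_X\le\ei(D)\le\ed(D)+\epsilon_X.
\end{equation}
The first bound uses $\mathcal{E}_d$. The second follows by summing the identifiability constraint over $y$. The third follows by multiplying the DP constraint by $p_X(x)\le e^{\epsilon_X}p_X(x')$.

\subsection{Where the Two Notions Coincide}
Call $U\subseteq\cD^n$ \emph{$y$-increasing} if $x^{j\to y_j}\in U$ implies $x\in U$. For such a set, define
\[
\Phi_\epsilon(y,U)=\sum_{x\in U}\ \sum_{j:\,x^{j\to y_j}\notin U}K_\epsilon(x,y)\,r_j(x),
\qquad r_j(x)=p_X(x)\Bigl(1-\frac{\theta}{p_j(x_j\mid x_{-j})}\Bigr).
\]
We also use the two thresholds
\[
D_1=n(m-1)\min_{x,j}p_j(x_j\mid x_{-j}),\qquad
D_2=n(m-1)\min_x\Bigl(\frac1n\sum_{j=1}^n\frac1{p_j(x_j\mid x_{-j})}\Bigr)^{-1}.
\]
Clearly $D_1\le\min\{D_0,D_2\}$. Also $h(\te)\le D_1$, because \eqref{eq:regular} and $K_\epsilon(x,z)\ge\theta\sum_vK_\epsilon(x^{j\to v},z)$ give $p_j(x_j\mid x_{-j})\ge\theta$.

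\begin{theorem}\label{thm:main}
Let $0<D<n$.
\begin{itemize}
\item[(a)] The two privacy--distortion functions satisfy
\[
\begin{cases}
\ed(D)=\ei(D)=h^{-1}(D),&D<h(\te),\\
\ed(D)\le h^{-1}(D)^+<\ei(D),&D>h(\te).
\end{cases}
\]
At $D=h(\te)$ the first line holds, unless $p_X=K_{\te}(\cdot,z)$ for some $z$. In that case $\ed(D)=0$ and $\ei(D)=\epsilon_X$.
\item[(b)] If $D\ge D_0$, then $\ed(D)=0$. If $D<D_0$, then $\ed(D)=h^{-1}(D)$ if and only if
\begin{equation}\label{eq:cut}
\Phi_{h^{-1}(D)}(y,U)\ge0\quad\text{for every $y$ and every $y$-increasing $U$}.
\end{equation}
This condition holds when $D\le D_1$ and fails when $D>D_2$.
\end{itemize}
\end{theorem}

The common value in (a) is reached by two different mechanisms: the identifiability level of $\mathcal{E}_d$ is exactly $\epsilon+\epsilon_X$.

For $m=2$ we have $D_1=h(\epsilon_X)$. So with binary rows, the upper bound in \eqref{eq:old} is exact whenever the lower bound is positive. As an example of (b), let $X$ be a stationary symmetric binary Markov chain with $n\ge3$ and flip probability $1/(1+b)$, where $b>1$. An alternating sequence minimizes all the conditional probabilities at once, so
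\[
D_1=\frac n{1+b^2},\qquad D_2=\frac{n^2}{(n-2)(1+b^2)+2(1+b)}\le\frac n{n-2}D_1.
\]
Randomized response therefore stops being optimal at $D=n/(1+b^2)+O(1)$.

The proof of Theorem~\ref{thm:main} consists of the following steps. The lemmas that they invoke are proved in the appendix.
\begin{itemize}
\item By Lemma~\ref{lem:id}, $\ei(D)\ge h^{-1}(D)$, with equality exactly when $D\le h(\te)$. Together with \eqref{eq:basic} and $\epsilon_X>0$, this proves the second line of (a).

\item Let $\epsilon\ge\te$. By \eqref{eq:regular}, we can generate $X$ by drawing $Z\sim q$ and then $X\sim K_\epsilon(\cdot,Z)$. The key step is Lemma~\ref{lem:peaked}: given $Z=z$, no $\epsilon$-DP mechanism estimates $X$ better than the constant $z$. Averaging over $z$ gives $\Dd(\epsilon)\ge\E[d(X,Z)]=h(\epsilon)$, and $\mathcal{E}_d$ attains this bound. Lemma~\ref{lem:invert} then gives $\ed(D)=h^{-1}(D)$ whenever $D\le h(\te)$ and $D<D_0$.

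\item At $\epsilon=\te$ we have $p_j(v)=\theta+(e^\epsilon-1)\theta\Pr\{Z_j=v\}\le e^\epsilon\theta$. Hence $D_0\ge h(\te)$, with equality exactly when $Z$ is constant. In that case $\epsilon_X=\te$ and $\ed(h(\te))=0$. This completes (a).

\item For $D<D_0$, the number $\epsilon=h^{-1}(D)$ is positive. By Lemma~\ref{lem:invert}, $\ed(D)=\epsilon$ if and only if $\Dd(\epsilon)=h(\epsilon)$, and by Lemma~\ref{lem:cut} this is equivalent to \eqref{eq:cut}.

\item Here $\theta=D/(n(m-1))$. If $D\le D_1$, then every $r_j(x)$ is nonnegative and \eqref{eq:cut} holds. If $D>D_2$, then $\sum_jr_j(x)<0$ for some $x$. Choose $y$ that differs from $x$ in every row. Then $\{x\}$ is $y$-increasing and $\Phi_\epsilon(y,\{x\})=K_\epsilon(x,y)\sum_jr_j(x)<0$. This completes (b).\hfill$\square$
\end{itemize}

\subsection{Larger Distortions}
For a pmf $\mu$ on $\cD$, define
\[
\psi_\epsilon(\mu)=1-\max_{\emptyset\ne S\subseteq\cD}\frac{\mu(S)}{1+(|S|-1)e^{-\epsilon}},\qquad
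\chi_\epsilon(\mu)=1-e^\epsilon\min\Bigl\{\theta,\min_v\mu(v)\Bigr\}.
\]
Let $\tau_x$ be the empirical pmf of the rows of $x$.

\begin{theorem}\label{thm:curves}
Let $\epsilon>0$.
\begin{itemize}
\item[(a)] For every prior,
\[
\sum_j\E\bigl[\psi_\epsilon(p_j(\cdot\mid X_{-j}))\bigr]\le\Dd(\epsilon)\le\sum_j\psi_\epsilon(p_j),\qquad
\Di(\epsilon)\ge\sum_j\E\bigl[\chi_\epsilon(p_j(\cdot\mid X_{-j}))\bigr].
\]
\item[(b)] If the rows are independent, then $\Dd(\epsilon)=\sum_j\psi_\epsilon(p_j)$. Also $\Di(\epsilon)=\sum_j\chi_\epsilon(p_j)$ for $\epsilon\ge\epsilon_X$, and $\Di(\epsilon)=+\infty$ otherwise.
\item[(c)] If $p_X$ is invariant under permutations of the rows and $\epsilon\ge3\sqrt{m/n}$, then
\[
\bigl|\Dd(\epsilon)-n\,\E[\psi_\epsilon(\tau_X)]\bigr|\le\sqrt{2mn\ln(n+1)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $j$ and $x_{-j}$, and sum either privacy constraint over $y_{-j}$. This shows that, given $X_{-j}=x_{-j}$, the pair $(X_j,Y_j)$ satisfies the same constraint for a single row with prior $p_j(\cdot\mid x_{-j})$. The lower bounds in (a) now follow from Lemma~\ref{lem:product} with $n=1$ and from Lemma~\ref{lem:onerow}. For the upper bound, apply to each row the one-row mechanism of Lemma~\ref{lem:product} for $p_j$.

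For independent rows the two bounds on $\Dd$ agree. If $\epsilon\ge\epsilon_X$, the product of the joint pmfs from Lemma~\ref{lem:onerow} is $\epsilon$-identifiable and attains the bound on $\Di$. If $\epsilon<\epsilon_X$, no mechanism is $\epsilon$-identifiable. This proves (b). Part (c) follows from Lemma~\ref{lem:exch}.
\end{proof}

These formulas can be inverted explicitly. Let $\alpha=1-D/n$, and let $M=(M_1,\dots,M_m)$ satisfy $M_m=1$ and $M_k\le kM_1$. The least $\epsilon\ge0$ with $\max_kM_k/(1+(k-1)e^{-\epsilon})\ge\alpha$ is
\begin{equation}\label{eq:G}
G(M,D)=\begin{cases}0,&M_1\ge\alpha,\\[2pt]
\displaystyle\min_{k:\,M_k>\alpha}\ln\frac{(k-1)\alpha}{M_k-\alpha},&M_1<\alpha.\end{cases}
\end{equation}
So for independent rows with a common pmf $\mu$, whose $k$ likeliest symbols have total mass $M_k$,
\[
\ed(D)=G(M,D),\qquad\ei(D)=\max\Bigl\{\epsilon_X,\ h^{-1}(D),\ \ln\frac{1-D/n}{\min_v\mu(v)}\Bigr\}.
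\]
For instance, $\mu=(0.4,0.4,0.2)$ and $D=n/2$ give $\ed=\ln(5/3)$ and $\ei=\ln(5/2)$. The theorem of \cite{WYZ} gives $0\le\ed\le\ln2\le\ei$ here.

The next theorem describes what can be said when only $\epsilon_X$ is known.

\begin{theorem}\label{thm:sharp}
Fix $m$, $n$ and $a>0$, and let $\beta_k=ke^a/(ke^a+m-k)$ for $1\le k\le m$.
\begin{itemize}
\item[(a)] For each $0<D<n$, the minimum of $\ed(D)$ over all priors with $\epsilon_X=a$ equals $G(\beta,D)$.
\item[(b)] There is a prior with $\epsilon_X=a$ such that, for all $0<D<n$,
\[
\epsilon_X-\ln\Bigl(1+\frac1D\Bigr)\le\ei(D)-\ed(D)\le\epsilon_X.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $\epsilon_X=a$, the entries of each $\mu=p_j(\cdot\mid x_{-j})$ are within a factor $e^a$ of one another, so $\mu(S)\le\beta_{|S|}$. For any $\epsilon>\ed(D)$, Theorem~\ref{thm:curves}(a) gives $\max_k\beta_k/(1+(k-1)e^{-\epsilon})\ge\alpha$. Hence $\ed(D)\ge G(\beta,D)$.

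Conversely, let $\epsilon=G(\beta,D)$ and choose $k$ with $\beta_k/(1+(k-1)e^{-\epsilon})\ge\alpha$. Take independent rows whose pmf is proportional to $e^a$ on $\min\{k,m-1\}$ symbols and to $1$ on the others. Then $\epsilon_X=a$ and $M_k=\beta_k$, so $\ed(D)=G(M,D)\le\epsilon$.

(b) Use the prior of Lemma~\ref{lem:checksum}. The upper bound is in \eqref{eq:basic}. If $h^{-1}(D)\le0$, then $\ed(D)=0$ and $\ei(D)\ge a$. Otherwise, subtract $\ed(D)\le h^{-1}(D)$ from the bound of that lemma.
\end{proof}

In particular, for every alphabet and every fixed fraction $D/n$ of altered rows, the largest possible gap tends to $\epsilon_X$ as $n\to\infty$.

\subsection{General Monotone Losses}
Theorem~\ref{thm:main} compares only the mean number of altered rows. The same mechanisms are in fact optimal for all monotone losses simultaneously.

\begin{theorem}\label{thm:monotone}
Let $\ell$ be any monotone loss.
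\begin{itemize}
\item[(a)] If $\epsilon\ge\te$, the minimum of $\E[\ell(\Delta(X,Y))]$ over $\epsilon$-DP mechanisms equals its minimum over $\epsilon$-identifiable mechanisms. Both equal $\E[\ell(B)]$, where $B$ contains each $j$ independently with probability $(m-1)\theta$.
\item[(b)] If the rows are independent, then for every $\epsilon>0$ the minimum over $\epsilon$-DP mechanisms is $\E[\ell(B')]$, where $B'$ contains each $j$ independently with probability $\psi_\epsilon(p_j)$.
\end{itemize}
The optimal mechanisms can be chosen independently of $\ell$.
\end{theorem}

\begin{proof}
Under $\mathcal{E}_d$ and under $\mathcal{E}_i$, the set $\Delta(X,Y)$ has the law of $B$. For the lower bound under differential privacy, apply Lemma~\ref{lem:peaked} to each $K_\epsilon(\cdot,z)$ in \eqref{eq:regular} and average over $z$. The lower bound under identifiability is Lemma~\ref{lem:id}(b). Part (b) is Lemma~\ref{lem:product}(b).
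\end{proof}

\section{Differential Privacy versus Mutual-Information Privacy}\label{sec:mi}
The function $\emi$ is the rate--distortion function of $X$. It is convex and vanishes for $D\ge D_0$ \cite{CT}. We now identify its slope with the optimal level of differential privacy.

\begin{theorem}\label{thm:mi}
For every prior and every $0<D<h(\te)$,
\[
-\frac{d}{dD}\,\emi(D)=\ed(D)=\ei(D).
\]
If the rows are independent, then $\emi(D)=\int_D^n\ed(s)\,ds$ for all $0<D<n$.
\end{theorem}

\begin{proof}
Let $\epsilon>0$, and let $w>0$ satisfy $\sum_xw(x)e^{-\epsilon d(x,y)}\le1$ for every $y$. Gibbs' inequality gives $H(X\mid Y)\le\E[-\ln w(X)+\epsilon d(X,Y)]$. So every mechanism satisfies
\begin{equation}\label{eq:dual}
I(X;Y)+\epsilon\,\E[d(X,Y)]\ge H(X)+\E[\ln w(X)].
\end{equation}
Equality holds if $p_{X\mid Y}(x\mid y)=w(x)e^{-\epsilon d(x,y)}$ for all $y$ of positive probability. If a mechanism of distortion $D$ attains equality, then $\emi(D')+\epsilon D'\ge\emi(D)+\epsilon D$ for all $D'$. That is, $-\epsilon$ is a subgradient of $\emi$ at $D$.

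For $D<h(\te)$, take $\epsilon=h^{-1}(D)$, the constant $w=(e^\epsilon\theta)^n$ and the mechanism $\mathcal{E}_i$, whose optimality here is Theorem~2 of \cite{WYZ}. The subgradient $-h^{-1}(D)$ is continuous in $D$, so it is the derivative. Theorem~\ref{thm:main} gives the first claim.

Now let the rows be independent, let $D<D_0$ and put $\epsilon=\ed(D)$. By Lemma~\ref{lem:invert} and Theorem~\ref{thm:curves}(b), $\epsilon>0$ and $\sum_j\psi_\epsilon(p_j)=D$. Take $\lambda_j,q_j,W_j$ from Lemma~\ref{lem:product}(a) for $p_j$, and set
\[
w(x)=\prod_jw_j(x_j),\qquad w_j(u)=e^\epsilon\min\{p_j(u),\lambda_j\}.
\]
By \eqref{eq:water}, for every $v$,
\[
\sum_uw_j(u)e^{-\epsilon\one\{u\ne v\}}=1-(e^\epsilon-1)\lambda_j+(e^\epsilon-1)\min\{p_j(v),\lambda_j\}\le1.
\]
When $q_j(v)>0$, the summand equals $W_j(u\mid v)$. Thus the joint pmf $\prod_jq_j(y_j)W_j(x_j\mid y_j)$ attains equality in \eqref{eq:dual}. It has $X$-marginal $p_X$ and distortion $D$. So $-\ed(D)$ is a subgradient of $\emi$ at every $D<D_0$. A convex function is recovered by integrating any selection of its subgradients, and both $\emi$ and $\ed$ vanish on $[D_0,n)$. The second claim follows.
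\end{proof}

\section{Conclusions}
Identifiability and differential privacy have the same optimal level at all distortions below $h(\te)$, and different optimal levels at all distortions above it. Above the threshold, the gap can come arbitrarily close to $\epsilon_X$. For independent rows all three privacy--distortion functions are explicit, and one is the integral of another.

We have not obtained closed forms for arbitrary correlated priors at all distortions. Condition \eqref{eq:cut} is exact but involves exponentially many inequalities, and we have reduced it to a simple test only for $D\le D_1$ and $D>D_2$. Already for a binary Markov chain, it would be interesting to find $\ed$ above $D_2$ and $\ei$ above $h(\te)$.

\appendix
\section{Proofs}

\begin{lemma}\label{lem:id}
\begin{itemize}
\item[(a)] The matrix $K_\epsilon$ is invertible for $\epsilon>0$. The constant $\te$ is finite, and $p_X$ is $\epsilon$-regular if and only if $\epsilon\ge\te$.
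\item[(b)] Every $\epsilon$-identifiable mechanism satisfies $\E[\ell(\Delta(X,Y))]\ge\E[\ell(B)]$ for every monotone loss $\ell$, with $B$ as in Theorem~\ref{thm:monotone}.
\item[(c)] We have $\ei(D)\ge h^{-1}(D)$, with equality if and only if $D\le h(\te)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The matrix $K_\epsilon$ is the $n$th tensor power of $\rho I+(1-\rho)\Pi$. Here every entry of $\Pi$ is $1/m$, and $\rho=1-m\theta$ increases from $0$ to $1$ with $\epsilon$. The eigenvalues of this factor are $1$ and $\rho$, which gives invertibility. The product of two such matrices corresponds to the product of their parameters $\rho$. So for $\epsilon<\epsilon'$ we can write $K_\epsilon=K_{\epsilon'}K_{\epsilon''}$, and $\epsilon$-regularity implies $\epsilon'$-regularity. The set of $\epsilon$ for which \eqref{eq:regular} holds is closed by compactness. It is nonempty because $K_\epsilon^{-1}p_X$ sums to one and tends to $p_X>0$ as $\epsilon\to\infty$.

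(b) Identifiability gives
\begin{equation}\label{eq:edge}
P(x,y)\ge e^{-\epsilon}P(x^{j\to y_j},y)\qquad\text{whenever }x_j\ne y_j.
\end{equation}
Summing over the $m-1$ such values of $x_j$ yields
\begin{equation}\label{eq:cond}
\Pr\{X_j\ne Y_j\mid X_{-j},Y\}\ge(m-1)\theta.
\end{equation}
We now use a standard sequential coupling, as in \cite{SNJ}. Let $\pi_j$ be the conditional probability that $j\in\Delta(X,Y)$, given $\Delta(X,Y)\cap[j-1]$. By \eqref{eq:cond}, $\pi_j\ge(m-1)\theta$. Take independent uniform variables $V_j$ on $[0,1]$. For $j=1,\dots,n$ in turn, put $j$ in $\Delta$ if $V_j\le\pi_j$, and in $B$ if $V_j\le(m-1)\theta$. Both sets have the correct laws, and $B\subseteq\Delta$.

(c) The inequality and the ``if'' direction are due to \cite{WYZ}. They follow from (b) with $\ell(A)=|A|$ and from the mechanism $\mathcal{E}_i$. Conversely, suppose that $\ei(D)=h^{-1}(D)=\epsilon$. An optimal mechanism has distortion at most $h(\epsilon)$, so \eqref{eq:cond} is an equality almost surely for every $j$. Hence every inequality \eqref{eq:edge} is an equality. It follows that $P(x,y)=e^{-\epsilon d(x,y)}P(y,y)=K_\epsilon(x,y)p_Y(y)$. Summing over $y$ shows that $p_X$ is $\epsilon$-regular, so $D\le h(\te)$.
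\end{proof}

\begin{lemma}\label{lem:peaked}
Let $z\in\cD^n$, and let $\nu$ be a pmf on $\cD^n$ with $\nu(x^{j\to z_j})\ge e^\epsilon\nu(x)$ whenever $x_j\ne z_j$. For every $\epsilon$-DP mechanism $Q$ and every monotone loss $\ell$,
\[
\sum_{x,y}\nu(x)Q(y\mid x)\,\ell(\Delta(x,y))\ge\sum_x\nu(x)\,\ell(\Delta(x,z)).
\]
In particular, this holds for $\nu=K_\epsilon(\cdot,z)$.
\end{lemma}

\begin{proof}
We use a shifting argument of the kind familiar from extremal set theory. Fix $y$ and let $F(x)=\nu(x)Q(y\mid x)$. The hypothesis on $\nu$ and differential privacy give
\begin{equation}\label{eq:F}
F(x)\le F(x^{j\to z_j})\qquad\text{for all $x$ and $j$}.
\end{equation}
For $w\in\cD^n$, let $L(w)=\sum_xF(x)\ell(\Delta(x,w))$. We claim that $L(w^{j\to z_j})\le L(w)$.

Fix $x_{-j}$, and let $A=\Delta(x,w)\setminus\{j\}$. The $m$ terms of $L(w)$ with this $x_{-j}$ add up to
\[
\ell(A\cup\{j\})\sum_uF(x^{j\to u})-\bigl(\ell(A\cup\{j\})-\ell(A)\bigr)F(x^{j\to w_j}).
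\]
By \eqref{eq:F} and the monotonicity of $\ell$, this expression is smallest when $w_j=z_j$. Summing over $x_{-j}$ proves the claim.

Applying the claim for $j=1,\dots,n$ gives $L(y)\ge L(z)$. Sum this over $y$ and use $\sum_yQ(y\mid x)=1$.
\end{proof}

\begin{lemma}\label{lem:invert}
We have $\ed(D)=0$ if and only if $D\ge D_0$. For $0<D<D_0$ and $\epsilon>0$, we have $\ed(D)=\epsilon$ if and only if $\Dd(\epsilon)=D$.
\end{lemma}

\begin{proof}
A mechanism is $0$-DP exactly when it ignores its input, which gives the first statement.

Let $Q$ be $\epsilon$-DP. For each $y$, the function $Q(y\mid\cdot)$ is either identically zero or strictly positive. Fix $x_0$ and put
\[
Q_\eta(y\mid x)=(1-\eta)Q(y\mid x)+\eta\,Q(y\mid x_0).
\]
For small $\eta$ of either sign, $Q_\eta$ is a mechanism, and its least DP level is continuous in $\eta$. For $0<\eta<1$ that level is strictly below $\epsilon$. The distortion of $Q_\eta$ is affine in $\eta$ and is at least $D_0$ at $\eta=1$.

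Suppose that $\ed(D)=\epsilon$. Then $\Dd(\epsilon)\le D$. If some $\epsilon$-DP mechanism had distortion below $D$, a small $\eta>0$ would give $\ed(D)<\epsilon$. So $\Dd(\epsilon)=D$.

Suppose that $\Dd(\epsilon)=D$. Then $\ed(D)\le\epsilon$. If some mechanism of level below $\epsilon$ had distortion at most $D<D_0$, a small $\eta<0$ would give $\Dd(\epsilon)<D$. So $\ed(D)=\epsilon$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $\epsilon>0$. Then $\Dd(\epsilon)=h(\epsilon)$ if and only if $\Phi_\epsilon(y,U)\ge0$ for every $y$ and every $y$-increasing $U$.
\end{lemma}

\begin{proof}
Write an arbitrary mechanism as $Q(y\mid x)=K_\epsilon(x,y)g_y(x)$. We first prove the identity
\begin{equation}\label{eq:identity}
(1-e^{-\epsilon})\bigl(\E[d(X,Y)]-h(\epsilon)\bigr)=\sum_{y,x,j}K_\epsilon(x,y)\,r_j(x)\bigl(g_y(x)-g_y(x^{j\to y_j})\bigr).
\end{equation}
Terms with $x_j=y_j$ vanish. Each other term equals $r_j(x)\bigl(Q(y\mid x)-e^{-\epsilon}Q(y\mid x^{j\to y_j})\bigr)$. Fix $j$ and $x_{-j}$, and put
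\[
\mu=p_j(\cdot\mid x_{-j}),\qquad R(v\mid u)=\sum_{y:\,y_j=v}Q(y\mid x^{j\to u}).
\]
The terms with this $j$ and $x_{-j}$ add up to $\Pr\{X_{-j}=x_{-j}\}$ times
\[
\Sigma=\sum_{u\ne v}(\mu(u)-\theta)\bigl(R(v\mid u)-e^{-\epsilon}R(v\mid v)\bigr).
\]
Let $c=\sum_v\mu(v)R(v\mid v)$ and $T=\sum_vR(v\mid v)$. Using $1-(m-1)\theta=e^\epsilon\theta$, we get
\[
\Sigma=(1-m\theta-c+\theta T)-e^{-\epsilon}(e^\epsilon\theta T-c)=(1-e^{-\epsilon})\bigl(1-c-(m-1)\theta\bigr).
\]
Since $1-c=\Pr\{X_j\ne Y_j\mid X_{-j}=x_{-j}\}$, summing over $x_{-j}$ and $j$ proves \eqref{eq:identity}.

\emph{Sufficiency.} If $Q$ is $\epsilon$-DP, then $g_y(x)\ge g_y(x^{j\to y_j})$, so every set $\{x:g_y(x)>s\}$ is $y$-increasing. Writing $g_y(x)=\int_0^\infty\one\{g_y(x)>s\}\,ds$, the right side of \eqref{eq:identity} becomes
\[
\sum_y\int_0^\infty\Phi_\epsilon\bigl(y,\{x:g_y(x)>s\}\bigr)\,ds\ge0.
\]
Hence $\Dd(\epsilon)\ge h(\epsilon)$, and $\mathcal{E}_d$ attains this bound.

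\emph{Necessity.} Suppose that $\Phi_\epsilon(y_0,U)<0$ for some $y_0$-increasing $U$. Since $K_\epsilon$ is invertible, there is a function $\gamma$ with $\sum_yK_\epsilon(x,y)\gamma(y)=K_\epsilon(x,y_0)\one\{x\in U\}$ for all $x$. Put
\[
g_y(x)=1+\eta\bigl(\one\{y=y_0,\ x\in U\}-\gamma(y)\bigr).
\]
Then $\sum_yK_\epsilon(x,y)g_y(x)=1$, so for small $\eta>0$ this defines a mechanism $Q$.

Consider a constraint $Q(y\mid x')\le e^\epsilon Q(y\mid x)$ with $x'\sim x$. If $x'=x^{j\to y_j}$ for some $j$, it reads $g_y(x')\le g_y(x)$, which holds because $U$ is $y_0$-increasing. Otherwise $d(x',y)\ge d(x,y)$, so the constraint is strict at $\eta=0$ and still holds for small $\eta$. Thus $Q$ is $\epsilon$-DP. The right side of \eqref{eq:identity} equals $\eta\,\Phi_\epsilon(y_0,U)<0$, so $\Dd(\epsilon)<h(\epsilon)$.
\end{proof}

For a nonempty $S\subseteq\cD$, \emph{randomized response on $S$} is the following one-row mechanism \cite{KSS,GGKMZ}. An input in $S$ is kept with probability $e^\epsilon/(e^\epsilon+|S|-1)$, and is otherwise replaced by a uniformly chosen other element of $S$. An input outside $S$ is replaced by a uniformly chosen element of $S$. All nonzero transition probabilities lie between $1/(e^\epsilon+|S|-1)$ and $e^\epsilon$ times this value. So the mechanism is $\epsilon$-DP, and so is any product of such mechanisms over the rows.

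\begin{lemma}\label{lem:product}
Let $\epsilon>0$. The pmfs in this lemma are arbitrary and may have zero entries.
\begin{itemize}
\item[(a)] For a pmf $\mu$ on $\cD$, let $\lambda>0$ be the unique solution of
\begin{equation}\label{eq:water}
\sum_v(\mu(v)-\lambda)^+=(e^\epsilon-1)\lambda.
\end{equation}
Put $q(z)=(\mu(z)-\lambda)^+/((e^\epsilon-1)\lambda)$. When $q(z)>0$, put
\[
W(u\mid z)=\min\{\mu(u),\lambda\}+(e^\epsilon-1)\lambda\,\one\{u=z\}.
\]
Then $q$ and $W(\cdot\mid z)$ are pmfs, $\mu=\sum_zq(z)W(\cdot\mid z)$, and $W(z\mid z)=1-\psi_\epsilon(\mu)\ge e^\epsilon W(u\mid z)$ for $u\ne z$.
\item[(b)] Under the prior $\mu_1\otimes\dots\otimes\mu_n$, every $\epsilon$-DP mechanism satisfies $\E[\ell(\Delta(X,Y))]\ge\E[\ell(B')]$ for every monotone loss $\ell$. Here $B'$ contains each $j$ independently with probability $\psi_\epsilon(\mu_j)$. One product mechanism attains equality for all $\ell$.
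\end{itemize}
\end{lemma}

\begin{proof}
(a) As $\lambda$ grows from $0$, the left side of \eqref{eq:water} decreases continuously from $1$ to $0$, while the right side increases strictly from $0$. So $\lambda$ exists and is unique. Equation \eqref{eq:water} and the identity $\mu(u)=\min\{\mu(u),\lambda\}+(\mu(u)-\lambda)^+$ show that $q$ and $W(\cdot\mid z)$ are pmfs whose mixture is $\mu$. Also $W(z\mid z)=e^\epsilon\lambda$, and $W(u\mid z)\le\lambda$ for $u\ne z$.

Every nonempty $S$ satisfies $\mu(S)-|S|\lambda\le(e^\epsilon-1)\lambda$, with equality for $S_\mu=\{v:\mu(v)>\lambda\}$. Therefore $\lambda=\max_S\mu(S)/(e^\epsilon+|S|-1)$, that is, $e^\epsilon\lambda=1-\psi_\epsilon(\mu)$.

(b) By (a), the prior is a mixture of the pmfs $\nu_z(x)=\prod_jW_j(x_j\mid z_j)$. Each $\nu_z$ satisfies the hypothesis of Lemma~\ref{lem:peaked}, and under $\nu_z$ the set $\Delta(X,z)$ has the law of $B'$. Averaging over $z$ gives the inequality. If row $j$ is passed through randomized response on $S_{\mu_j}$, independently for each $j$, then $\Delta(X,Y)$ has exactly the law of $B'$.
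\end{proof}

\begin{lemma}\label{lem:onerow}
Let $n=1$ and $\epsilon>0$, and let the prior be $\mu$. Every $\epsilon$-identifiable mechanism has $\Pr\{X\ne Y\}\ge\chi_\epsilon(\mu)$. If $\max_v\mu(v)\le e^\epsilon\min_v\mu(v)$, then this bound is attained.
\end{lemma}

\begin{proof}
For any $u$ we have $\sum_vP(v,v)\le e^\epsilon\sum_vP(u,v)=e^\epsilon\mu(u)$. Also $\sum_vP(v,v)\le e^\epsilon\theta$ by \eqref{eq:cond}. Together these prove the bound.

For attainment, let $A=\min\{\theta,\min_v\mu(v)\}<1/m$. Then $\mu(u)\le e^\epsilon A$ for all $u$. Indeed, if $A=\min_v\mu(v)$ this is the hypothesis, and if $A=\theta$ then $\mu(u)\le1-(m-1)\theta=e^\epsilon\theta$. Put
\[
b_v=\frac{A(\mu(v)-A)}{1-mA}\ge0,\qquad\text{so that}\quad\sum_vb_v=A.
\]
The inequality $A\le\theta$ is equivalent to $(e^\epsilon-1)A\le1-mA$. Hence
\[
A+(e^\epsilon-1)b_u\le\mu(u)\le e^\epsilon A,
\]
and there is $s_u\in[1,e^\epsilon]$ with $e^\epsilon b_u+s_u(A-b_u)=\mu(u)$. Define $P(u,u)=e^\epsilon b_u$, and $P(u,v)=s_ub_v$ for $u\ne v$. The $X$-marginal of $P$ is $\mu$. All values of $P(\cdot,v)$ lie in $[b_v,e^\epsilon b_v]$, so the mechanism is $\epsilon$-identifiable. Finally, $\Pr\{X=Y\}=e^\epsilon A=1-\chi_\epsilon(\mu)$.
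\end{proof}

\begin{lemma}\label{lem:exch}
If $p_X$ is invariant under permutations of the rows and $\epsilon\ge3\sqrt{m/n}$, then
\[
-\sqrt{\tfrac12mn\ln(n+1)}\le\Dd(\epsilon)-n\,\E[\psi_\epsilon(\tau_X)]\le\sqrt{2mn\ln2}.
\]
\end{lemma}

\begin{proof}
\emph{Lower bound.} Fix an $\epsilon$-DP mechanism. Given $\tau_X=\tau$, the database is uniform on $\{x:\tau_x=\tau\}$. The pmf $\tau^{\otimes n}$ is constant on this set and gives it mass at least $(n+1)^{-m}$ \cite[Theorem~11.1.4]{CT}. So the conditional pmf of $X$ is at most $(n+1)^m\tau^{\otimes n}$.

Let $s>0$. We apply, in order, Jensen's inequality, Lemma~\ref{lem:product}(b) for the prior $\tau^{\otimes n}$ and the loss $\ell(A)=-e^{-s|A|}$, and Hoeffding's lemma:
\[
e^{-s\E[d(X,Y)\mid\tau_X=\tau]}\le\E\bigl[e^{-sd(X,Y)}\mid\tau_X=\tau\bigr]\le(n+1)^m\,\E\bigl[e^{-s|B'|}\bigr]\le(n+1)^me^{-sn\psi_\epsilon(\tau)+s^2n/8}.
\]
Take logarithms, set $s=\sqrt{8m\ln(n+1)/n}$, and average over $\tau$.

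\emph{Upper bound.} Let $\eta=\sqrt{8m\ln2/n}<\epsilon$. For nonempty $S\subseteq\cD$, put
\[
f(x,S)=\frac{n\,\tau_x(S)}{1+(|S|-1)e^{-(\epsilon-\eta)}}.
\]
Choose $S$ with probability proportional to $e^{\eta f(x,S)/2}$. Changing one row changes $f$ by at most $1$, so this choice is $\eta$-DP \cite{MT}. Then apply randomized response on $S$, at level $\epsilon-\eta$, to every row. The combined mechanism is $\epsilon$-DP. Given $x$ and $S$, the expected number of unaltered rows is $f(x,S)$.

For fixed $x$, the entropy of the random set $S$ satisfies $H(S)\le m\ln2$ and
\[
\tfrac\eta2\,\E[f(x,S)]+H(S)=\ln\sum_{S'}e^{\eta f(x,S')/2}\ge\tfrac\eta2\max_{S'}f(x,S').
\]
For $c\ge0$, the map $t\mapsto1/(1+ce^{-t})$ has derivative at most $1/4$. So $\max_{S'}f(x,S')\ge n(1-\psi_\epsilon(\tau_x))-n\eta/4$. The expected distortion at $x$ is therefore at most
\[
n\psi_\epsilon(\tau_x)+\frac{n\eta}4+\frac{2m\ln2}\eta=n\psi_\epsilon(\tau_x)+\sqrt{2mn\ln2}.\qedhere
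\]
\end{proof}

\begin{lemma}\label{lem:checksum}
Identify $\cD$ with $\mathbb{Z}_m$, and let $C=\{x:\sum_jx_j=0\}$. For $a>0$, let $p_X$ be proportional to $1$ on $C$ and to $e^a$ outside $C$. Then $\epsilon_X=a$ and, for $0<D<n$,
\[
\ei(D)\ge h^{-1}(D)+a-\ln\Bigl(1+\frac1D\Bigr).
\]
\end{lemma}

\begin{proof}
Clearly $\epsilon_X=a$ and $\Pr\{X\in C\}=1/(1+(m-1)e^a)$. Take an $\epsilon$-identifiable mechanism of distortion at most $D$, and define
\[
J=d(X,Y)+\one\{X\notin C\}\in\{0,\dots,n+1\}.
\]
Fix $y$ and $1\le k\le n$. A database outside $C$ at distance $k-1$ from $y$ has exactly $n+1-k$ neighbors in $C$ at distance $k$: each row that agrees with $y$ can be changed in exactly one way that makes the sum zero. A database in $C$ at distance $k$ from $y$ has exactly $k$ neighbors at distance $k-1$, and all of them lie outside $C$. Summing the identifiability constraint over these pairs and over $y$ gives
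\[
(n+1-k)\Pr\{J=k,\ X\notin C\}\le e^\epsilon k\Pr\{J=k,\ X\in C\}.
\]
This also holds for $k=0$ and $k=n+1$, where the left side is zero. Equivalently,
\[
\Pr\{X\in C\mid J\}\ge\phi\Bigl(\frac J{n+1}\Bigr),\qquad\phi(t)=\frac{1-t}{1+(e^\epsilon-1)t}.
\]
The function $\phi$ is convex and decreasing on $[0,1]$, and $\E[J]\le D+1$. By Jensen's inequality,
\[
\frac1{1+(m-1)e^a}\ge\phi\Bigl(\frac{D+1}{n+1}\Bigr)=\frac1{1+e^\epsilon(D+1)/(n-D)}.
\]
Hence $e^\epsilon\ge e^a(m-1)(n-D)/(D+1)$, which is the stated bound.
\end{proof}

\end{document}
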